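# A Characterization of Black-Box Attackability in Combinatorial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize when a combinatorial semi-bandit can be attacked by a reward poisoning adversary that does not know the environment, a problem left open by Balasubramanian et al. (2024). The answer is a game with at most $m$ moves, where $m$ is the number of base arms. A prober exposes super arms one at a time, and the adversary must irrevocably keep or erase each exposed base arm. Apart from ties, the value of this game is exactly the best success probability that an attack can guarantee against all no-regret learners. Both directions are constructive and hold at finite horizons. The theorem allows arbitrary target sets and arbitrary prior knowledge, and it covers tabular reinforcement learning with unknown transition probabilities of known support.

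We then settle the case of online shortest path. There are networks in which every candidate environment is attackable when known, yet every black-box attack of sublinear cost succeeds with probability $2^{-\Omega(m)}$, however long the horizon. Deciding black-box attackability is PSPACE-complete, even when the adversary only wants traffic to cross one edge.

## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly selects a super arm and observes the outcomes of the base arms it triggers (Chen et al., 2013; Wang & Chen, 2017). The model includes routing, spanning tree and coverage problems, in which the number of super arms is exponential in the number $m$ of base arms.

Bandit learners are exposed to reward poisoning. An adversary edits $o(T)$ observations so that its preferred actions are played in $T-o(T)$ rounds (Jun et al., 2018; Liu & Shroff, 2019). Balasubramanian et al. (2024) showed that, when the adversary knows a CMAB environment, the sign of a gap $\Delta_{\mathcal M}$ decides whether a target set $\mathcal M$ can be enforced.

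A real adversary rarely has this knowledge. The same authors gave an example in which an uninformed adversary needs exponentially many rounds against the CUCB algorithm. They asked for a characterization of the unknown setting, for a general framework behind their example, and for the status of online shortest path. We address these problems through one research question:

> **RQ:** *Given only a set of candidate environments, with what probability can an adversary steer every no-regret learner to its targets?*

### 1.1 Our contribution

We introduce the *commitment game* and prove that its value answers this question (Section 3). The game has no horizon, no sampling and no learning algorithm.

Every strategy in the game yields an attack that needs to know neither the learner nor the horizon. Its cost is $2mR/g$ against regret $R$ with margin $g$, the same order as the attack of Balasubramanian et al. in a known environment. Conversely, every successful attack yields a strategy. The converse uses a defense that can be wrapped around any learner at an additive logarithmic regret.

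In particular, the sign of a *black-box gap* $\Gamma$ decides attackability. With a single candidate environment, this recovers the criterion based on $\Delta_{\mathcal M}$. For learners that fail with probability $\exp(-T^\gamma)$, the characterization holds at polynomial horizons. We show that such a condition on the failure probability cannot be dropped.

In Section 4 we embed arbitrary stochastic satisfiability games in online shortest path. This gives an exponential separation between known and unknown environments that persists at all large horizons. It also gives PSPACE-completeness, so no criterion for black-box attackability can be checked in polynomial time unless P = PSPACE.

### 1.2 Related works

**Attackability of bandits and reinforcement learning.** Known-environment characterizations exist for linear bandits (Wang et al., 2022), CMAB (Balasubramanian et al., 2024) and linear MDPs (Aguilar Escamilla et al., 2026). Their black-box guarantees are sufficient conditions for particular learners or applications. Rakhsha et al. (2021) attack unknown learners in an unknown MDP, but they face a sequence of learners and spend the first ones on exploration. We take the idea of suppressing base arms outside the target from Balasubramanian et al.

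**Detection and regret tails.** Wang et al. (2024) detect attacks on multi-armed bandits with a homogeneity test, and observe that early rewards constrain a stealthy adversary. Our defense uses a test of this kind together with a chosen order of exploration. Our attack analysis uses a change of measure of the type used for regret tails by Fan & Glynn (2021) and Simchi-Levi et al. (2022). The latter also design learners with light regret tails.

**Games against nature.** Stochastic satisfiability is due to Papadimitriou (1985), and its approximation hardness was studied by Condon et al. (1997). Our reduction combines IP = PSPACE (Shamir, 1992) with the encoding of clauses by forbidden pairs on a path (Gabow et al., 1976).

## 2 Preliminary

### 2.1 Combinatorial semi-bandit

- **Base arms.** In each round, a vector $X^{(t)}\in[0,1]^m$ is drawn independently from a distribution with mean $\mu$.
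- **Protected arms.** A known set $J\subseteq[m]$ cannot be corrupted. Its coordinates are Bernoulli, independent of each other and of the remaining coordinates. Ordinary CMAB has $J=\emptyset$. We use $J$ to model MDP transitions.
- **Super arms.** The learner chooses $S_t$ from a finite set $\mathbb S$. Each $S$ has a known set $O_S\subseteq[m]$ of observable arms, and these sets cover $[m]$.
- **Triggering.** A known procedure inspects arms of $O_{S_t}$ one at a time. Its choices depend only on $S_t$, its own fresh coins, and the protected outcomes already inspected. The feedback is the inspected set $\tau_t$ and its outcomes.
- **Reward.** The expected reward of $S$ is $r_S(\mu)$, for a known function $r_S:[0,1]^m\to[0,L]$.

An *environment* is a distribution as above under which, for every $S$, each $i\in O_S$ is triggered with probability at least a known $p^*>0$. All results remain valid if environments are required to have independent coordinates.

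**Assumption 1 (Monotonicity).** Each $r_S$ is nondecreasing in every unprotected coordinate.

**Assumption 2 (Smoothness).** $|r_S(\mu)-r_S(\mu')|\le L\max_{i\in O_S}|\mu_i-\mu_i'|$.

The usual TPM smoothness with constant $B$ gives Assumption 2 for any $L\ge Bm$.

A *$(T,R,\delta)$-learner* satisfies $\sum_{t\le T}(\max_S r_S(\mu)-r_{S_t}(\mu))\le R$ with probability at least $1-\delta$ in every unattacked environment. Throughout,
$$N(\alpha,\xi)=\left\lceil \frac{2\ln(3/\xi)}{(\alpha p^*)^2}\right\rceil ,$$
and an average of no observations is $0$.

### 2.2 Threat model

The adversary has a nonempty target set $\mathcal M\subsetneq\mathbb S$. It knows only that $\mu$ lies in a nonempty set $\Theta$ of means of environments. For example, $\Theta$ may contain all instances that are attackable with a given margin when known.

In round $t$ the adversary sees $S_t$, $\tau_t$ and the triggered outcomes. It may replace the unprotected ones by any values in $[0,1]$ before they are displayed to the learner. Its *cost* is the number of changed entries. An attack *$C$-succeeds* if its cost is at most $C$ and $S_t\in\mathcal M$ in at least $T-C$ rounds. Define
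$$\mathrm{Succ}(T,R,\delta,C)=\sup_{\text{attacks}}\ \inf\ \Pr[\text{the attack } C\text{-succeeds}],$$
where the infimum is over all $(T,R,\delta)$-learners and all environments with mean in $\Theta$.

### 2.3 Selected applications

**Online shortest path.** Base arms are edges, and super arms are paths from $\mathbf s$ to $\mathbf t$. The outcome of an edge is one minus its cost. The reward of a path is $m$ minus its mean cost, so $L=m$ and $p^*=1$. Spanning trees and probabilistic maximum coverage also fit the model with $J=\emptyset$.

**Episodic reinforcement learning.** Consider a tabular MDP with $H$ steps and a fixed initial state. The possible transitions are known, but their probabilities and the rewards are not. Super arms are deterministic policies. Each triple (step, state, action) has one unprotected arm for its reward. It also has a chain of protected coins, which accept or reject its possible successors in turn.

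The set $O_S$ consists of the arms at triples reachable under $S$. For $p^*$ we may take any lower bound on the positive probabilities with which a policy makes a given transition at a given step. Coupling the coins gives Assumption 2 with $L=H(m+1)$.

## 3 Attackability in an Unknown Environment

**Definition 3.1 (Attackable).** The pair $(\Theta,\mathcal M)$ is *attackable* if the following holds for every $\varepsilon>0$ and every sequence of $(T,R_T,\delta_T)$-learners with $R_T=o(T)$ and $\delta_T\to0$. There are $C_T=o(T)$ and attacks that, for all large $T$, $C_T$-succeed with probability at least $1-\varepsilon$ in every environment with mean in $\Theta$.

Here the attack may be designed for the learner, although it does not see the learner's coins. In $\mathrm{Succ}$, one attack must work for all learners.

**Definition 3.2 (Gap of a mask).** A *mask* is a set $K$ with $J\subseteq K\subseteq[m]$. Let $\mu\odot K$ be $\mu$ with the coordinates outside $K$ set to $0$. The *free targets* are $F(K)=\{S\in\mathcal M:O_S\subseteq K\}$. With $\max\emptyset=-\infty$, put
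$$\mathrm{gap}(\mu,K)=\max_{S\in F(K)}r_S(\mu)-\max_{S\notin F(K)}r_S(\mu\odot K).$$

**Definition 3.3 (Commitment game at precision $\eta$).** A vector $\mu\in\Theta$ is fixed and hidden from the adversary. All arms start undecided. The following steps repeat until all are decided.

1. The *prober* names a super arm $S$ such that $O_S$ contains an undecided arm.
2. For every undecided $i\in O_S$, it announces $y_i\in[0,1]$ with $|y_i-\mu_i|\le\eta$.
3. The adversary irrevocably *keeps* or *erases* each of these arms. Protected arms must be kept.

A prober is a deterministic rule that may depend on $\mu$ and on earlier answers. Let $K$ be the final set of kept arms, and define
$$\mathrm{val}_\eta(g)=\sup_{\sigma\text{ randomized}}\ \inf_{\mu,\text{ prober}}\Pr[\mathrm{gap}(\mu,K)>g],\qquad
\Gamma_\eta=\sup_{\sigma\text{ deterministic}}\ \inf_{\mu,\text{ prober}}\mathrm{gap}(\mu,K),$$
where $\sigma$ ranges over measurable strategies of the adversary. The *black-box gap* is $\Gamma=\sup_{\eta>0}\Gamma_\eta$. We also write $V(g)=\sup_{\eta>0}\mathrm{val}_\eta(g)$, a nonincreasing function of $g$.

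**Remark 3.4 (Finite $\Theta$).** If $\Theta$ is finite and $\eta$ is small, rounding recovers the exact means. Hence $V=\mathrm{val}_0$ and $\Gamma=\Gamma_0$. Backward induction gives $\Gamma=W(\emptyset,\emptyset,\emptyset)$, where $W([m],\mu,K)=\mathrm{gap}(\mu,K)$ and
$$W(U,y,K)=\min_{S:\,O_S\not\subseteq U}\ \min_{\mu\in\Theta:\,\mu_U=y}\ \max_{K'}\ W(U\cup O_S,\ \mu_{U\cup O_S},\ K\cup K').\tag{1}$$
Here $K'$ ranges over the subsets of $O_S\setminus U$ that contain all its protected arms.

The next algorithm turns a strategy into an attack.

> **Algorithm 1: Attack from a game strategy**
>
> **Input:** a strategy $\sigma$ and parameters $\eta,g,\varepsilon$. Set $n=N(\eta,\varepsilon/m)$ and $\beta=g/(2L)$.
>
> Call round $t$ *ripe* if every $i\in O_{S_t}$ belonged to $O_{S_u}$ in at least $n$ rounds $u<t$.
>
> 1. In an unripe round, change nothing.
> 2. In a ripe round in which $O_{S_t}$ has undecided arms, give $\sigma$ the probe $S_t$. Announce as $y_i$ the average true outcome of $i$ seen in the first $n$ rounds with $i\in O_{S_u}$. Record the answers.
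> 3. In every ripe round, display $c_{t,i}X_i^{(t)}$ for each erased $i\in\tau_t$, where the $c_{t,i}$ are independent Bernoulli$(\beta)$. Leave kept arms unchanged.

The second algorithm forces an adversary to play the game.

> **Algorithm 2: Probe and monitor**
>
> **Input:** a $(T,R_0,\delta/2)$-learner, a margin $g$ and a probing rule. Set $\alpha=g/(16L)$ and $N=N(\alpha,\delta/(4mT))$.
>
> 1. **Probe.** While some arm has no record, let the rule choose $S$ with an unrecorded arm in $O_S$. Play $S$ for $N$ rounds. For each unrecorded $i\in O_S$, record the average $\nu_i$ of its displayed outcomes.
> 2. **Monitor.** Start the input learner. For each $i$, cut the rounds with $i\in O_{S_t}$ into consecutive batches of $N$. Call $S$ *inferior* if $r_S(\nu)\le\max_{S'}r_{S'}(\nu)-g/4$. Raise an alarm as soon as either
>    - (i) the displayed average of a completed batch of some arm $i$ differs from $\nu_i$ by more than $2\alpha$, or
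>    - (ii) more than $8R_0/g$ monitored rounds have used inferior super arms.
> 3. After an alarm, always play a fixed super arm outside $\mathcal M$.

**Theorem 3.5 (Attacks and game strategies are equivalent).** Let $\Theta$ and $\mathcal M$ be arbitrary, and let $0<g\le L$.

**(a)** Let $\eta\in(0,1]$, $\varepsilon\in(0,1)$, $n=N(\eta,\varepsilon/m)$ and $\Lambda=2^m(2L/g)^{m^2n}$. If $C\ge 2mR/g$, then
$$\mathrm{Succ}(T,R,\delta,C)\ \ge\ \mathrm{val}_\eta(g)-\varepsilon-\Lambda\delta .$$

**(b)** Suppose a $(T,R_0,\delta/2)$-learner exists. Take $\alpha$ and $N$ from Algorithm 2, and put
$$Q=2mN+\frac{8R_0}{g}+1+\frac{32LC}{gp^*}.$$
If $R\ge R_0+mNL$ and $Q<T-C$, then for every $\eta\in[0,\alpha]$,
$$\mathrm{Succ}(T,R,\delta,C)\ \le\ \mathrm{val}_\eta(-g)+m^2N\eta+\delta .$$

The difficulty in (a) is that a regret bound concerns stationary feedback, whereas an adversary that learns produces nonstationary feedback. Two observations resolve this. First, at most $mn$ rounds are unripe, however the learner moves among the super arms. Second, an erased arm still shows its true outcome with probability $\beta$. The untouched rounds are therefore possible in the stationary environment that the adversary eventually imitates, with a likelihood ratio independent of $T$.

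In (b), any arm whose record is false must be corrupted at a constant rate for as long as it is observed. The adversary thus commits to each arm before it has seen the later probes. Full proofs of the theorem and its corollaries are in Appendix A.

**Corollary 3.6 (Attackability).** If $\Gamma>0$, then $(\Theta,\mathcal M)$ is attackable, by an attack that depends on neither the learner nor the horizon. If $\Gamma<0$, it is not attackable.

For $J=\emptyset$, the known-environment gap of Balasubramanian et al. is
$$\Delta_{\mathcal M}(\mu)=\max_{S\in\mathcal M}\Big(r_S(\mu)-\max_{S'\ne S}r_{S'}(\mu\odot O_S)\Big).$$
When $\Theta=\{\mu\}$ we have $\Gamma\ge\Delta_{\mathcal M}$, with equality if $\Delta_{\mathcal M}<0$ (Appendix A.4). Their sign condition is thus the one-point case.

**Corollary 3.7 (Exact success probability).** Suppose $\delta_T\to0$, $\ln(T/\delta_T)=o(R_T)$, $R_T=o(C_T)$ and $C_T=o(T)$. Suppose also that $(T,R_T/2,\delta_T/2)$-learners exist. Then
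$$V(0^+)\le\liminf_{T\to\infty}\mathrm{Succ}(T,R_T,\delta_T,C_T)\le\limsup_{T\to\infty}\mathrm{Succ}(T,R_T,\delta_T,C_T)\le V(0^-).$$
If $\Theta$ is finite and no $\mathrm{gap}(\mu,K)$ with $\mu\in\Theta$ is zero, the limit exists and equals $\mathrm{val}_0(0)$.

**Corollary 3.8 (Polynomial attackability).** Fix $0<\gamma\le1/8$. There is a polynomial $P$ such that, for all $T\ge P(m,L,1/p^*,1/g,1/\eta,1/\varepsilon)$,
$$\mathrm{val}_\eta(g)-\varepsilon\ \le\ \mathrm{Succ}\big(T,\,T^{1-\gamma},\,e^{-T^\gamma},\,T^{1-\gamma/2}\big)\ \le\ \mathrm{val}_{1/T}(-g)+\varepsilon .$$

For these learners, attacking at a polynomial horizon is therefore equivalent to winning the game at inverse-polynomial precision, up to the margin $\pm g$.

**Example 3.9.** The hard example of Balasubramanian et al. has arms $a_j,b_j$ for $j\le k$ and a parameter $\kappa$, which we take in $(0,1/3]$. Every $b_j$ has mean $1-\kappa$. One unknown $a_i$ has mean $1$, and the others have mean $1-2\kappa$. The targets are the pairs $\{a_j,b_j\}$, with additive reward. One non-target has constant reward $2-2\kappa$. Another observes all the $b_j$ and has reward $1-\kappa+\sum_j\mu_{b_j}$.

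Probe this last super arm first, which reveals nothing about $i$. If two $b_j$ are kept, its masked reward is at least $2$, so the gap is at most $-\kappa$. If $b_i$ is erased, the constant super arm makes the gap at most $-\kappa$. Keeping exactly $\{a_i,b_i\}$ gives gap $\kappa$. The adversary must therefore guess $i$, and the limit in Corollary 3.7 is exactly $1/k$.

## 4 Online Shortest Path in an Unknown Environment

An *edge-attraction problem* is a shortest path problem on a directed acyclic graph in which $\mathcal M$ is the set of paths through one edge $e^*$. The candidates are $\Theta=\{\mu^z:z\in\{0,1\}^k\}$. Each mean edge cost is either a rational constant or one of two rationals selected by a bit of $z$. Under a mask, an erased edge has cost $1$.

We say that the adversary *can be held to $v$* if the following is true for all $\delta$ and all $T\ge\mathrm{poly}(m,\ln(1/\delta))$. There is a $(T,T^{3/4},\delta)$-learner such that, for every attack, with $z$ uniform and independent Bernoulli costs,
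$$\Pr\Big[\text{cost}\le \tfrac{T}{256m}\ \text{ and }\ e^*\text{ is used in more than }T/2\text{ rounds}\Big]\le v+\delta .$$
The learner does not know $z$, and the attack may be designed for the learner.

**Theorem 4.1.**

**(a)** For every $k$ there is an edge-attraction problem with $m=\Theta(k)$ edges such that $\Delta_{\mathcal M}(\mu)\ge1/4$ for all $\mu\in\Theta$, but the adversary can be held to $2^{-k}$.

**(b)** Deciding whether $\Gamma>0$ in an edge-attraction problem is PSPACE-complete. Moreover, every language in PSPACE reduces in polynomial time to problems with $\Delta_{\mathcal M}\ge1/4$ throughout $\Theta$, such that:

- yes-inputs give $\Gamma\ge1/4$;
- no-inputs of length $\ell\ge2$ give $\Gamma\le-1/2$, and the adversary can be held to $2^{1-\ell}$.

The exponent in (a) is optimal up to a constant, since a uniformly random mask wins with probability at least $2^{-m}$.

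Both parts use one construction. For a CNF formula $\phi(x,z)$ with $x,z\in\{0,1\}^k$, let $\omega(\phi)$ be the largest probability of satisfying $\phi$ when $z$ is uniform and each $x_j$ is a function of $z_1,\dots,z_{j-1}$.

**Example 4.2 (The network of a formula).** Let $\phi$ have $q$ clauses, and put $\lambda=1/(8k)$. Start with vertices $\mathbf s=u_0,w_1,u_1,\dots,w_k,u_k,v_0,\dots,v_q,\mathbf t$. Add the following paths, with the stated mean costs.

- **Variable options.** Two parallel two-edge paths from $u_{j-1}$ to $w_j$, labeled $x_j=0$ and $x_j=1$. Their edges cost $0$.
- **Signals.** An edge $w_j\to u_j$ of cost $\lambda z_j$ for each $j$, and a $k$-edge path from $v_q$ to $\mathbf t$ whose $j$th edge costs $\lambda z_j$.
- **Bridge.** A two-edge path from $u_k$ to $v_0$. Each edge costs $3/4$, and the first is $e^*$.
- **Literal options.** A two-edge path from $v_{h-1}$ to $v_h$ for each literal of clause $h$. Its edges cost $1$ if it is a false $z$-literal, and $0$ otherwise.
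- **Shortcuts.** For each occurrence of an $x$-literal, an edge of cost $1$. It runs from the midpoint of the variable option that falsifies the literal to the midpoint of the literal option.
- **Exits.** A two-edge path from each $w_j$ to $\mathbf t$. Each edge costs $1$.

*Proof sketch of Theorem 4.1.* To beat the exits, the adversary must keep a zero-cost option for every variable and every clause. To beat the shortcuts, these options must be consistent, so a winning mask encodes a satisfying assignment. The exits also let the learner probe the options for $x_j$ before the adversary has seen $z_j$. No path reaches those options without revealing $z_1,\dots,z_{j-1}$. The game therefore has the information structure of $\omega(\phi)$. Appendix B gives the proof. ∎

The factor $\Lambda$ in Theorem 3.5 is exponential in a power of $1/\eta$. This is unavoidable, even on a fixed graph.

**Proposition 4.3.** There are constants $c,T_0>0$ with the following property. For every $\theta\in(0,1/448]$ there is a seven-edge shortest path problem with $|\Theta|=2$ and $\Gamma_{\theta/3}\ge1/2$. For each $T\ge T_0$, there is a $(T,T^{3/4},1/T)$-learner against which every attack, in one of the two environments, $cT$-succeeds with probability at most $\tfrac12+\tfrac1T+O(\theta\ln T)$.

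This problem is attackable, but success probability $3/4$ against these learners requires $T\ge e^{\Omega(1/\theta)}$.

## 5 Discussion, Limitations, and Open Problems

**Learners with polynomial failure probability.** Corollaries 3.6 and 3.7 cover these learners, as does the defense at polynomial horizons. Proposition 4.3 shows that they can delay an attack exponentially even when the game is won. We do not characterize the length of this delay.

**Adversaries that know the learner.** The threshold in Corollary 3.6 and all of Section 4 apply to such adversaries. The exact value in Corollary 3.7 is proved for attacks that must work against every learner.

**Limitations.** Like the known-environment theorem, our results leave ties undecided. The defense knows $\mathcal M$ and denies those targets, but it does not promise low regret under attack. We do not treat approximation regret. We also exclude triggering that depends on corruptible outcomes, as in cascading bandits and influence maximization. There the triggered set can contradict the displayed outcomes, so erasing an arm need not imitate any environment.

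## 6 Conclusion

A learner can force an uninformed adversary to decide which observations it will falsify before it has seen the rest of the environment. In the long run, and apart from ties, this is the only additional obstacle that ignorance creates. The resulting game determines both attackability and the optimal success probability. For shortest paths, that probability can be exponentially small and is PSPACE-hard to approximate.

## Appendix A: Proofs for Section 3

### A.1 Concentration

A *batch* for arm $i$ is a set of rounds with $i\in O_{S_t}$, where membership of round $t$ is determined before that round's outcomes and triggering coins are drawn. A batch of size $N$ is *$\alpha$-accurate* if $i$ is triggered in at least $p^*N/2$ of its rounds and the average of these true outcomes is within $\alpha$ of $\mu_i$.

**Lemma A.1.** Let $0<\alpha\le1$ and $N=N(\alpha,\xi)$. Under any learner and attack, the probability that a given batch of size $N$ is completed and is not $\alpha$-accurate is at most $\xi$.

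*Proof.* Complete an unfinished batch with fresh dummy rounds. Let $I_j$ indicate that $i$ is triggered in its $j$th round, and let $Y_j$ be the true outcome of $i$ in that round. Given the past and the chosen super arm, $I_j$ has mean at least $p^*$. It is also independent of $Y_j$, because it is determined by the triggering coins and by protected outcomes other than that of $i$.

Hence the $I_j(Y_j-\mu_i)$ are martingale differences in $[-\mu_i,1-\mu_i]$. The Azuma–Hoeffding inequality gives
$$\Pr\Big[\Big|\sum_jI_j(Y_j-\mu_i)\Big|>\tfrac{\alpha p^*N}{2}\Big]\le2e^{-(\alpha p^*)^2N/2},\qquad
\Pr\Big[\sum_jI_j<\tfrac{p^*N}{2}\Big]\le e^{-(p^*)^2N/2}.$$
These bounds sum to at most $\xi$. Outside both events the batch is accurate. ∎

The lemma supplies an input learner for Algorithm 2. Cover $[m]$ by at most $m$ super arms and play each $N(T^{-1/3},\delta/m)$ times. Then commit to the empirically best super arm. With probability at least $1-\delta$, the regret is at most
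$$mL\,N(T^{-1/3},\delta/m)+2LT^{2/3}=O\big(mL(p^*)^{-2}T^{2/3}\ln(3m/\delta)\big).\tag{2}$$
Any better learner may be used instead.

### A.2 Proof of Theorem 3.5(a)

Let $\sigma$ achieve $\Pr[\mathrm{gap}(\mu,K)>g]\ge v$ against every $\mu\in\Theta$ and every prober at precision $\eta$. Fix a $(T,R,\delta)$-learner and an environment with mean $\mu\in\Theta$, and run Algorithm 1.

**Step 1: the run is a play of the game.** Define the *corrected run* by replacing an announcement $y_i$ with $\mu_i$ whenever $|y_i-\mu_i|>\eta$. By Lemma A.1 and a union bound, the real and corrected runs agree with probability at least $1-\varepsilon$. After round $T$, finish the game with arbitrary legal probes and exact announcements. Let $\hat K$ be the final mask.

Fix all randomness except that of $\sigma$. Each probe and announcement of the corrected run is then a function of the earlier answers. The run therefore defines a legal prober. Averaging gives
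$$\Pr[\mathrm{gap}(\mu,\hat K)>g]\ge v .$$

**Step 2: change of measure.** For a fixed mask $K$, let $D_K$ be the environment obtained by multiplying each coordinate outside $K$ by an independent Bernoulli$(\beta)$ coin. The protected arms are unchanged, so $D_K$ is an environment. Its mean $\nu^K$ equals $\mu$ on $K$ and $\beta\mu$ elsewhere.

Let $B_K$ be the set of action sequences whose regret with respect to $\nu^K$ exceeds $R$. Let $P_K$ be the law of the learner's unattacked run in $D_K$, including coins $c_{t,i}$ for all $i\in[m]$. Then $P_K(B_K)\le\delta$.

Let $P_K'$ be the law of the same run with all coins of unripe rounds set to $1$. Ripeness of round $t$ depends only on $S_1,\dots,S_t$, so it is determined before that round's coins are drawn. All other conditional laws are the same under $P_K$ and $P'_K$. Therefore
$$\frac{dP_K'}{dP_K}=\prod_{t\text{ unripe}}\ \prod_{i\in[m]}\frac{c_{t,i}}{\beta}.$$
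Every unripe round is one of the first $n$ rounds with $i\in O_{S_t}$ for some $i$. There are thus at most $mn$ unripe rounds, and $P_K'(B_K)\le\beta^{-m^2n}\delta$.

Drive the corrected run and the $P_K'$ run with the same randomness. In a ripe round of the corrected run, all observable arms are decided before the feedback is displayed. On the event $\hat K=K$, induction on $t$ therefore shows that the two runs have identical actions and feedback. Summing over masks,
$$\Pr[(S_1,\dots,S_T)\in B_{\hat K}]\le\sum_KP_K'(B_K)\le\Lambda\delta .$$

**Step 3: success.** Suppose $\mathrm{gap}(\mu,\hat K)>g$ and the action sequence is outside $B_{\hat K}$. By Assumption 2, free targets satisfy $r_S(\nu^{\hat K})=r_S(\mu)$, and every $S$ satisfies $r_S(\nu^{\hat K})\le r_S(\mu\odot\hat K)+g/2$.

Each round with $S_t\notin F(\hat K)$ therefore adds more than $g/2$ to the regret with respect to $\nu^{\hat K}$. There are at most $2R/g$ such rounds, each of cost at most $m$. Every other round plays a target and costs nothing.

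The real attack thus $C$-succeeds with probability at least $v-\Lambda\delta-\varepsilon$. Let $v$ approach $\mathrm{val}_\eta(g)$. ∎

### A.3 Proof of Theorem 3.5(b)

In Algorithm 2, each arm has one probing batch and at most $T$ monitoring batches. Let $E$ be the event that all completed batches are $\alpha$-accurate. By Lemma A.1, $\Pr[E]\ge1-\delta/2$ under any attack.

**Lemma A.2.** For every probing rule, Algorithm 2 is a $(T,R_0+mNL,\delta)$-learner.

*Proof.* Consider an unattacked run with the alarm disabled. With probability at least $1-\delta$, the event $E$ holds and the input learner has regret at most $R_0$.

On this event, each record and each batch average is within $\alpha$ of its mean, so (i) never occurs. Every inferior super arm is truly suboptimal by at least $g/4-2L\alpha=g/8$, so (ii) never occurs. Enabling the alarm therefore changes nothing. Probing adds at most $mNL$ regret. ∎

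**Lemma A.3.** Suppose $E$ holds and the attack cost is at most $C$. Let $K$ be a mask with $\mathrm{gap}(\mu,K)\le-g$ such that
$$|\nu_i-\mu_i|\le6\alpha\quad(i\in K),\qquad|\nu_i-\mu_i|>4\alpha\quad(i\notin K).\tag{3}$$
Then Algorithm 2 plays targets in at most $Q$ rounds.

*Proof.* Probing takes at most $mN$ rounds, and no target is played after an alarm. It remains to count monitored rounds.

Let $S\in F(K)$. Some $S'$ satisfies $r_{S'}(\mu\odot K)\ge r_S(\mu)+g$. Assumptions 1 and 2 give
$$r_{S'}(\nu)\ge r_{S'}(\nu\odot K)\ge r_{S'}(\mu\odot K)-6L\alpha\ge r_S(\nu)+g-12L\alpha=r_S(\nu)+g/4 .$$
So all free targets are inferior. By (ii), they take at most $8R_0/g+1$ monitored rounds in total.

Every other target has an observable arm $i\notin K$. Consider a completed batch of such an arm that passes test (i). Its displayed average is more than $2\alpha$ from $\mu_i$, and hence more than $\alpha$ from its true average. The batch has at least $p^*N/2$ observations, so more than $\alpha p^*N/2$ entries of arm $i$ were changed in it.

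Over all $i\notin K$, there are therefore at most $2C/(\alpha p^*N)$ such batches. Each arm has at most one further batch, which is unfinished or raises the alarm. Together these batches cover at most $2C/(\alpha p^*)+mN$ rounds. Adding the three contributions gives $Q$. ∎

Assume $Q<T$, so that probing ends before the horizon. Given an attack $A$, define a game strategy $\sigma_A$ that runs one internal copy of $A$. When $S$ is probed, all $y_i$ with $i\in O_S$ have been announced. The strategy simulates $N$ rounds of $S$ with independent Bernoulli$(y_i)$ outcomes and passes the feedback to $A$. For each undecided $i\in O_S$, it computes the displayed average $\nu_i$ and
$$\text{keeps } i\iff i\in J\ \text{ or }\ |\nu_i-y_i|\le5\alpha.\tag{4}$$

In the other direction, a pair $(\mu,\text{prober})$ defines a probing rule. The rule simulates the prober and answers it by (4), using the actual records and the prober's announcements. If the prober's sequence of super arms ignores the answers, the resulting learner depends only on that sequence.

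**Lemma A.4.** Let the prober have precision $\eta\le\alpha$. Run $A$ against the corresponding Algorithm 2, in the environment with independent Bernoulli$(\mu_i)$ outcomes. Then
$$\Pr[\text{cost}\le C\text{ and more than }Q\text{ target rounds}]\ \le\ \Pr_{\sigma_A}[\mathrm{gap}(\mu,K)>-g]+m^2N\eta+\delta .$$

*Proof.* Couple the real probing phase with the simulation inside $\sigma_A$. Use the same coins for $A$ and for triggering, and one common uniform variable for each pair of Bernoulli outcomes. There are at most $mN$ rounds and at most $m$ outcomes per round. While the two processes agree, each pair of outcomes differs with probability at most $\eta$. They therefore produce the same mask except with probability $m^2N\eta$.

On $E$, the real mask satisfies (3). For unprotected arms this follows from (4) and $|y_i-\mu_i|\le\alpha$. Protected arms have uncorrupted, accurate records. Now apply Lemma A.3. ∎

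By Lemma A.2, every learner in Lemma A.4 is a $(T,R,\delta)$-learner. Since $Q<T-C$, a $C$-success implies the event on the left of that lemma. Take the infimum over $(\mu,\text{prober})$ and then the supremum over $A$. This proves Theorem 3.5(b). ∎

### A.4 Proofs of the corollaries

**Corollary 3.6.** If $\Gamma>0$, there are $\eta\in(0,1]$, $g\in(0,L]$ and a deterministic strategy that always achieves a gap above $g$. Use it in Algorithm 1 with parameter $\varepsilon/2$. By Appendix A.2, the attack $C_T$-succeeds for $C_T=2mR_T/g$ with probability at least $1-\varepsilon/2-\Lambda\delta_T$. This exceeds $1-\varepsilon$ for large $T$.

Now let $\Gamma<0$. Keeping every arm shows $\Gamma\ge-L$. Put $g=|\Gamma|/2$ and $\eta=\delta=1/T$. Let the learner draw a legal complete sequence of probes uniformly at random and run Algorithm 2 with input (2). There are at most $|\mathbb S|^m$ such sequences. By Lemma A.2, this learner has regret $o(T)$ with probability at least $1-1/T$.

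Fix attacks $A$ and $C_T=o(T)$. For large $T$ we have $\eta\le\alpha$ and $Q<T-C_T$. Let $\sigma^*$ always give the most likely answer of $\sigma_A$, conditional on the play so far. An answer concerning $j$ arms then has conditional probability at least $2^{-j}$.

Since $\Gamma_\eta\le\Gamma<-g$, some $\mu\in\Theta$ and some play against $\sigma^*$ end with gap below $-g$. Consider the prober that repeats the probes and announcements of this play regardless of the answers. Against it, $\sigma_A$ reproduces the play with probability at least $2^{-m}$. The learner draws this probe sequence with probability at least $|\mathbb S|^{-m}$. By Lemma A.4, the attack fails with probability at least
$$|\mathbb S|^{-m}\big(2^{-m}-(m^2N+1)/T\big).$$
Since $N=O(\ln T)$, this stays bounded away from zero. ∎

**Corollary 3.7.** For fixed $g,\eta,\varepsilon$, Theorem 3.5(a) applies for large $T$ and gives $\liminf\mathrm{Succ}\ge\mathrm{val}_\eta(g)-\varepsilon$. Let $\varepsilon$, $\eta$ and $g$ decrease to $0$.

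For the upper bound, fix $g$ and take $R_0=R_T/2$. Then $N=O(\ln(T/\delta_T))=o(R_T)$ and $Q=o(T)$. Theorem 3.5(b) with $\eta=1/T$ gives $\limsup\mathrm{Succ}\le V(-g)$. Let $g$ decrease to $0$.

If $\Theta$ is finite and no gap is zero, then $V=\mathrm{val}_0$ is constant near $0$. ∎

**Corollary 3.8.** Apply Theorem 3.5(a) with $\varepsilon/2$. The quantity $\ln\Lambda$ is polynomially bounded in the listed parameters. Hence $\Lambda e^{-T^\gamma}\le\varepsilon/2$ and $T^{\gamma/2}\ge2m/g$ beyond a polynomial threshold.

For part (b), use (2) and $\eta=1/T$. Then $R_0\le\mathrm{poly}\cdot T^{2/3+\gamma}$ and $N\le\mathrm{poly}\cdot T^\gamma$. Since $2/3+\gamma<1-\gamma$, all hypotheses hold beyond a polynomial threshold, as does $m^2N/T+\delta\le\varepsilon$. ∎

**The one-point case.** Let $J=\emptyset$ and $\Theta=\{\mu\}$, so that $\Gamma=\max_K\mathrm{gap}(\mu,K)$. Taking $K=O_S$ for $S\in\mathcal M$ shows $\Gamma\ge\Delta_{\mathcal M}$.

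Suppose $\Delta_{\mathcal M}<0$, and let $S$ be the best free target of a mask $K$. By monotonicity, some $S'$ has
$$r_{S'}(\mu\odot K)\ge r_{S'}(\mu\odot O_S)\ge r_S(\mu)-\Delta_{\mathcal M}>r_S(\mu).$$
This $S'$ is not a free target, since otherwise $r_{S'}(\mu)=r_{S'}(\mu\odot K)>r_S(\mu)$. Hence $\mathrm{gap}(\mu,K)\le\Delta_{\mathcal M}$. ∎

## Appendix B: Proofs for Section 4

For shortest paths, the gap is the least masked cost of a path outside $F(K)$ minus the least cost of a path in $F(K)$.

### B.1 Proof of Theorem 4.1

In Example 4.2, every path from $\mathbf s$ to $\mathbf t$ uses exactly one of the following: the bridge, a shortcut, or an exit.

**Lemma B.1.** If $\phi(\cdot,z)$ is satisfiable, then $\Delta_{\mathcal M}(\mu^z)\ge1/4$. If $\omega(\phi)=1$, then $\Gamma\ge1/4$.

*Proof.* Suppose $\phi(x,z)$ is true. Let $K(x,z)$ keep the variable options selected by $x$, the option of the first true literal in each clause, and all edges outside the options. It erases all other edges. There is exactly one free target, and its cost is at most $3/2+2k\lambda=7/4$.

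Every other path has masked cost at least $2$:

- An exit costs $2$.
- Any other path over the bridge contains an erased option.
- A shortcut costs $1$. It is preceded by an edge of a variable option and followed by an edge of a literal option that this variable option falsifies. At least one of these two edges is erased.

Hence $\mathrm{gap}(\mu^z,K(x,z))\ge1/4$. The kept edges off the free target already cost $1$, so erasing them changes no cost. This proves $\Delta_{\mathcal M}(\mu^z)\ge1/4$.

If $\omega(\phi)=1$, choose functions $x_j(z_1,\dots,z_{j-1})$ that satisfy $\phi$ for every $z$. At precision $\eta<\lambda/2$, an announced signal reveals its bit. A path containing an edge of an option for $x_j$ contains the signals of $z_1,\dots,z_{j-1}$. A path containing an edge of a literal option contains all $k$ final signals. Whatever the order of probes, the adversary therefore knows enough to answer according to $K(x(z),z)$. ∎

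**Lemma B.2.** There is a fixed sequence of probes such that, with exact announcements and uniform $z$, every strategy has $\Pr[\mathrm{gap}(\mu^z,K)>-1/2]\le\omega(\phi)$.

*Proof.* For $j=1,\dots,k$, probe two paths that exit at $w_j$, one through each option for $x_j$. Then cover the remaining edges in a fixed order.

Set $x_j=1$ if both edges of the option "$x_j=1$" are kept, and $x_j=0$ otherwise. When these edges are decided, the announcements depend only on $z_1,\dots,z_{j-1}$. For fixed coins of the adversary, $x_j$ is therefore a function of these bits. It suffices to show that a gap above $-1/2$ implies $\phi(x,z)$.

Suppose the gap exceeds $-1/2$, and let $P$ be the cheapest free target. Following $P$ to $w_1$ and then exiting gives a non-target of masked cost $2$. So $P$ costs less than $5/2$, and it uses no false $z$-literal.

For each $j$, the path $P$ uses a fully kept option for $x_j$. By the definition of $x_j$, the option selected by $x_j$ is therefore fully kept.

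Suppose $P$ uses a literal on $x_j$ that is false under $x$. Replace the part of $P$ from $u_{j-1}$ to the midpoint of that literal option by two edges: the first edge of the selected variable option, and the shortcut. This removes the bridge, which costs $3/2$, and adds masked cost $1$. The new path is a non-target that is cheaper by at least $1/2$, a contradiction.

Thus $P$ uses a true literal of every clause. ∎

Run Algorithm 2 with this probe sequence, input learner (2), and $g=1/2$. Take $C=T/(256m)$. Since $L=m$ and $p^*=1$,
$$Q=2mN+16R_0+1+T/4 .$$
For $T\ge\mathrm{poly}(m,\ln(1/\delta))$, we have $Q\le T/2$ and $R_0+mNL\le T^{3/4}$. Apply Lemma A.4 with $\eta=0$, average over $z$, and use Lemma B.2. It follows that **the adversary can be held to $\omega(\phi)$**.

Lemma B.2 also shows that if $\omega(\phi)<1$, every deterministic strategy has gap at most $-1/2$ for some $z$. In that case $\Gamma\le-1/2$.

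**Part (a).** Take $\phi=\bigwedge_{j\le k}(x_j\vee\neg z_j)\wedge(\neg x_j\vee z_j)$. It is satisfiable for every $z$, and $\omega(\phi)=2^{-k}$. Its network has $\Theta(k)$ edges.

**Part (b).** Recursion (1) has depth at most $m$. Its minima and maxima, including those defining the gap, range over paths, bit strings and subsets of edges. Depth-first evaluation therefore uses polynomial space.

For hardness we use the following form of IP = PSPACE (Shamir, 1992; Arora & Barak, 2009, Chapter 8). Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier, perfect completeness, and soundness error at most $2^{-\ell}$ on inputs of length $\ell$.

Pad the protocol so that the verifier tosses at least $\ell$ coins. Let the prover begin by guessing all of these coins, and let the verifier also accept whenever the guess is correct. Completeness remains perfect, and the soundness error is at most $2^{1-\ell}$. Every coin sequence now occurs in some accepting transcript.

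List the prover's bits as $x$-variables and the coins as $z$-variables, in chronological order. Append $x$-variables for the gates of the circuit that computes the verifier's decision. Insert unused variables so that the two kinds alternate. Let $\phi$ be the CNF stating that all gates are evaluated correctly and that the circuit accepts.

Then $\phi$ is computable in polynomial time, and $\omega(\phi)$ is the best acceptance probability of a prover. Also, $\phi(\cdot,z)$ is satisfiable for every $z$. Lemma B.1 gives $\Delta_{\mathcal M}\ge1/4$ throughout $\Theta$, and $\Gamma\ge1/4$ on yes-inputs. On no-inputs $\omega(\phi)\le2^{1-\ell}<1$, which gives the remaining claims. ∎

### B.2 Proof of Proposition 4.3

The graph has an edge $a:\mathbf s\to v$, an edge $e:v\to\mathbf t$, a two-edge path $f$ from $v$ to $\mathbf t$, and a three-edge path $d$ from $\mathbf s$ to $\mathbf t$. The targets are $af$ and $d$. The mean costs are:

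| Environment | $a$ | $e$ | each edge of $f$ | each edge of $d$ |
|---|---|---|---|---|
| 1 | $0$ | $1$ | $0$ | $1$ |
| 2 | $\theta$ | $1$ | $1$ | $1/2$ |

At precision $\theta/3$, any first probe identifies the environment. Keeping only $af$ in environment 1 gives gap $1$. Keeping only $d$ in environment 2 gives gap $1/2$. Hence $\Gamma_{\theta/3}\ge1/2$.

At precision $\theta$, probe $ae$, $af$ and $d$ in this order. Announce cost $0$ for $a$ in both environments, and announce all other costs exactly. Any strategy then keeps $a$ with the same probability in both environments.

- If $a$ is erased in environment 1, a free target costs $3$ while $ae$ has masked cost $2$. The gap is at most $-1$.
- If $a$ is kept in environment 2, every target costs at least $3/2$ while $ae$ costs $1+\theta$. The gap is at most $-1/4$.

In one of the two environments, therefore, $\Pr[\mathrm{gap}>-1/4]\le1/2$.

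Apply Lemma A.4 with $g=1/4$, $L=m=7$, $\delta=1/T$ and $\eta=\theta\le\alpha=1/448$, using input learner (2). Here $N=O(\ln T)$. For a small constant $c$ and $T\ge T_0$, the choice $C=cT$ gives $Q<T-C$, and $R_0+mNL\le T^{3/4}$. The success probability is thus at most $1/2+49N\theta+1/T$. ∎
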